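# The Price of Hiding a Co-Safe Temporal Logic Objective in Incentive Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal wants an agent, who plans $N$ stages at a time in a Markov decision process (MDP), to satisfy a syntactically co-safe temporal logic formula. The principal hides the formula if each batch of incentives refers only to stages, states and actions. We ask by what factor hiding can reduce the satisfaction probability when the agent's rewards and horizon are known and the budget is unlimited. We classify all formulae by the worst case of this factor over finite MDPs in which the interaction may stop. For large $N$ there are exactly four possibilities: the factor is one, lies between two and a constant, grows at least linearly and at most polynomially in $N$, or is infinite. The class is decidable in time polynomial in the automaton of the formula. For formulae without the next operator, the result also holds without stopping, and the third class is empty. For nontrivial formulae that ignore unlabeled states, the factor for large $N$ is exactly the least number of reach-avoid tasks whose disjunction expresses the formula. Finally, for the task "visit $B$ and then $C$" and a long enough horizon, hiding can reduce the satisfaction probability from $1-\epsilon$ to $\epsilon$.

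## I. Introduction

Suppose that a principal pays an agent in order to steer it through a task that the principal does not wish to reveal. The principal can post a list of payments for actions in states. A payment that depends on how far the task has progressed, however, exposes the structure of the task. In this paper, we determine for which tasks the posted lists are enough, and how much is lost for the others.

We use the model of Savas, Gupta, Ornik, Ratliff and Topcu [1]. The agent acts in a Markov decision process (MDP) and replans every $N$ stages. The task is a syntactically co-safe linear temporal logic (scLTL) formula. Those authors ask when the principal can hide its objective. They show that hiding is possible for reachability tasks, for deterministic MDPs, and for $N=1$. They also give an MDP on which no hidden design attains the maximum probability of visiting $B$ and then $C$.

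That example leaves the size of the loss open. A principal may accept a bounded loss in return for secrecy, provided that the bound holds in every environment. We therefore study the *price of hiding* a formula: the worst-case ratio between the maximum satisfaction probability and the best probability attainable by a hidden design. The worst case is over finite MDPs in which the interaction may stop, for instance because the agent leaves. We place no limit on payments, so our negative results hold for every budget. We do not minimize payments.

The paper makes three contributions. First, we prove that every scLTL formula belongs to one of four classes, in which the price for large $N$ is one, bounded but at least two, polynomially growing, or infinite (Theorem 1). The classes are recognized by small patterns in the automaton of the formula. Second, we describe the formulae of bounded price explicitly when the next operator is absent (Corollary 1), and find the exact price for large $N$ when unlabeled states are ignored (Theorem 2). Third, we show that for sequencing and coverage tasks and long horizons, hiding can turn almost certain success into almost certain failure (Theorem 3). The last two contributions do not need stopping.

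**Related work.** The design of incentives under a budget is studied in [3], [4], and its complexity under unknown rewards in [2]. These works do not quantify the loss from hiding a temporal objective. References [5]–[7] exhibit tasks that Markov or discounted rewards cannot express exactly. Reference [8] gives a sufficient condition for memoryless policies to be optimal, and [9] characterizes the objectives for which a fixed memory structure is optimal. The elementary test for our first class is in the spirit of [9]. Those results concern exact optimality, whereas the distinctions among our other three classes concern approximation.

The closest lower bound is due to Kiefer, Mayr, Shirmohammadi and Totzke [10], who use recursive gadgets to show that Markov policies fail for Büchi objectives in countable MDPs. Theorem 3 borrows their idea of nesting gadgets and equalizing path lengths, with a different gadget and analysis. Corollary 1 is akin to the characterization of locally testable languages by the set of edges that a path uses [11]. To our knowledge, the co-safe objectives for which Markov policies achieve a constant fraction of the optimum have not been characterized before.

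## II. Preliminaries

For a word $w$, we write $|w|$ for its length. Stages are numbered $0,1,2,\ldots$.

### A. Markov Decision Processes

**Definition 1:** An *MDP* is a tuple $\mathcal M=(S,s_0,\mathcal A,\mathcal P,\mathcal{AP},\mathcal L,\mathcal R)$. Here $S$, $\mathcal A$ and $\mathcal{AP}$ are finite sets of states, actions and atomic propositions, $s_0$ is the initial state, $\mathcal L:S\to\Sigma:=2^{\mathcal{AP}}$ is a labeling, and $\mathcal R$ is the agent's reward function. The transition probabilities satisfy $\sum_{s'}\mathcal P_{s,a,s'}\le1$. With the remaining probability the path *stops*. The MDP is *proper* if these sums equal one.

The MDPs of [1] are proper. Our upper bounds apply to them as a special case.

**Definition 2:** A *policy* maps histories to actions. It is *Markov* if the action depends only on the stage and the current state. A *block* is a set of stages $\{kN,\ldots,kN+N-1\}$. An *$N$-block policy* may depend on the stage, the current state, and the history up to the first stage of the current block. An $\infty$-block policy is a Markov policy.

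### B. Linear temporal logic

A finite word is *good* for an scLTL formula $\varphi$ if all its infinite extensions satisfy $\varphi$. The good words form a regular language, and an infinite word satisfies $\varphi$ exactly when it has a good prefix [12]. A finite or infinite path is *successful* if its sequence of labels has a good prefix.

Take the minimal deterministic automaton of the good words, and let it also record the last letter read. Let $Q$ be the set of states reached by nonempty words, and put $n=|Q|$. We write $\ell(q)$ for the letter recorded in $q$, and $q\cdot w$ for the state reached from $q$ by $w$. Define

$$G(q)=\{z:\ q\cdot z\text{ is accepting}\},\qquad p\sqsubseteq q\iff G(p)\subseteq G(q).$$

The set $G(q)$ is closed under extending words, and $p\sqsubseteq q$ implies $p\cdot w\sqsubseteq q\cdot w$. If $p\sqsubseteq q\sqsubseteq p$ and $\ell(p)=\ell(q)$, then $p=q$.

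**Definition 3:** A state $q$ is *dead* if $G(q)$ is empty, and *live* if it is neither dead nor accepting. A live state is *recurrent* if it lies on a cycle. It is *persistent* if it is reachable from a recurrent state.

We use the standard facts that finite-horizon problems have optimal Markov policies, and that reachability problems have optimal stationary policies computable by linear programming [13], [14]. In particular, the maximum success probability $v^\star(\mathcal M)$ is attained by a policy that depends only on the MDP state and the automaton state.

## III. Problem Statement

At the beginning of each block, the principal announces incentives $\gamma_t:S\times\mathcal A\to\mathbb R_{\ge0}$ for the stages of that block. The agent then adopts an $N$-stage Markov policy that maximizes its expected reward plus incentives from every state. We make the following assumptions:

1. The principal knows $\mathcal M$ and $N$, and observes the agent's path.
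2. An incentive is paid exactly when the corresponding action is taken.
3. The principal has no budget constraint.

We call a rule for choosing the announcements from the observed history a *hidden design*. As in [1], this means that the incentives do not refer to automaton states. It does not restrict what the agent might infer from them. A design is *committed* if the whole sequence of incentives is fixed in advance.

**Lemma 1:** Every $N$-block policy is the agent's unique optimal response to some hidden design. If the policy is Markov, the design can be committed.

**Proof:** We use the cost of control from [1]. Let $\overline V_t$ and $\overline Q_t$ be the agent's value and action-value functions for the rest of the block without incentives. For the desired action $a$ in state $s$, offer

$$\gamma_t(s,a)=\overline V_t(s)-\overline Q_t(s,a)+2^{-t},$$

and offer zero for other actions. By backward induction, the new value exceeds $\overline V_t$ by an amount in $[0,2^{1-t})$. The desired action is thus worth at least $\overline V_t(s)+2^{-t}$, and every other action is worth strictly less. $\Box$

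Conversely, any response to a hidden design is an $N$-block policy, and any response to a committed design is Markov. Randomization only produces mixtures of such policies, because all random choices can be drawn in advance.

Let $v_N(\mathcal M)$ be the supremum of the success probability over $N$-block policies. Then $v_N$ is the value of hidden designs, $v_\infty$ is the value of committed designs for any agent horizon, and $v_\infty\le v_N\le v^\star$. The problem is to determine the *price of hiding*

$$\rho_N(\varphi)=\sup_{\mathcal M:\ v^\star(\mathcal M)>0}\frac{v^\star(\mathcal M)}{v_N(\mathcal M)},\qquad 1\le N\le\infty.$$

## IV. The Classification of Objectives

We call $\varphi$ *ambiguous* if two words with the same length, first letter and last letter lead to different live states. Ambiguity can force one decision to be made without the necessary information. The next definition describes when this difficulty can be repeated many times.

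**Definition 4:** Let $p$ be persistent. Let $u$ and $y$ be nonempty words of equal length that end in $\ell(p)$, and suppose that $q=p\cdot u$ is live.

The triple $(p,u,y)$ is an *exit obstruction* if $p\cdot y=p$ and one of the following holds:

- **(X1)** $q\not\sqsubseteq p$;
- **(X2)** $q\cdot yy=q\cdot y$, $\ q\cdot yu=q\cdot u$, and $q\not\sqsubseteq q\cdot u$.

It is an *entry obstruction* if $q\cdot y=q$ and one of the following holds:

- **(E1)** $p\cdot yy=p\cdot y$ and $q\not\sqsubseteq p\cdot y$;
- **(E2)** $q\cdot uy=q\cdot u$ and $q\not\sqsubseteq q\cdot u$.

The word $y$ is a loop, and $u$ is a detour by which the automaton exits or enters that loop. Conditions (X1) and (E1) say that omitting the detour can be fatal. Conditions (X2) and (E2) say that repeating it can be fatal.

**Theorem 1:** For every scLTL formula $\varphi$, there are positive constants $N_0,c_1,c_2$ such that exactly one of the following holds. The price is taken over the MDPs of Definition 1, which may stop.

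| Class | Condition on $\varphi$ | Price of hiding |
|---|---|---|
| I | not ambiguous | $\rho_N=1$ for $1\le N\le\infty$ |
| II | ambiguous, no obstruction | $2\le\rho_N\le c_2$ for $N_0\le N\le\infty$ |
| III | an entry obstruction, no exit obstruction | $c_1N\le\rho_N\le c_2N^d$ for finite $N$, and $\rho_\infty=\infty$ |
| IV | an exit obstruction | $\rho_N=\infty$ for $N_0\le N\le\infty$ |

Here $d$ is the number of live states that are not recurrent. The class can be computed in time polynomial in $n$ and $|\Sigma|$.

**Example 1:** All four classes occur.

- The reach-avoid task $\neg B\,\mathcal U\,C$ is in class I.
- The task $\lozenge C\vee(\neg A\,\mathcal U\,B)$ is in class II. Its price for large $N$ is two, by Theorem 2 below.
- For distinct letters $a,b,c,e$, consider $e\,\mathcal U\,(b\wedge\bigcirc(a\wedge((a\vee b)\,\mathcal U\,c)))$. Its minimal good words are $e^*ba\{a,b\}^*c$. The state reached by $eb$, with $u=ab$ and $y=bb$, satisfies (E1). No recurrent state reaches a different live state with the same letter, so there is no exit obstruction. Since $d=1$, the price is $\Theta(N)$.
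- The tasks $\lozenge(B\wedge\lozenge C)$ and $\lozenge B\wedge\lozenge C$ are in class IV. The state reached by the empty label $\emptyset$, with $u=\{B\}\emptyset$ and $y=\emptyset\emptyset$, satisfies (X1). $\triangleleft$

We first dispose of the cases in which hiding is free.

**Proposition 1:** If $\varphi$ is not ambiguous, or if $N\le2$, then $\rho_N=1$.

**Proof:** Take an optimal policy that depends on the MDP state and the automaton state. Its actions matter only when the automaton state is live. If $\varphi$ is not ambiguous, that state is determined by the stage and the current label. If $N\le2$, it is determined by the current label and the history up to the beginning of the block. $\Box$

## V. Lower Bounds on the Price of Hiding

A *route reading $w$* is a chain of single-action states labeled by the letters of $w$. Several routes may share their last state. An action *survives with probability $\theta$* if it enters its route with probability $\theta$ and otherwise stops the path at once.

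### A. A single uninformed decision

**Lemma 2:** Let $\alpha_1,\ldots,\alpha_k$ be words that are not good and have the same length, first letter and last letter. Suppose that $\alpha_iz_i$ is good for every $i$, and that $\alpha_iz_j$ is not good for $i<j$. Then $\rho_N\ge k$ for $|\alpha_1|\le N\le\infty$.

**Proof:** Fix $\eta\in(0,1)$. The MDP reads $\alpha_i$ with probability $c\eta^i$, where $c$ normalizes the distribution, and all these routes end in one state. There, action $j$ survives with probability $\eta^{k-j}$, reads $z_j$, and stops.

Choosing action $i$ after $\alpha_i$ succeeds with probability $kc\eta^k$. A block policy must choose one action $j$, and obtains at most $\sum_{i\ge j}c\eta^{i+k-j}\le c\eta^k/(1-\eta)$. Let $\eta\to0$. $\Box$

If $\varphi$ is ambiguous, number the two live states so that $q_2\not\sqsubseteq q_1$. Taking $z_1\in G(q_1)$ and $z_2\in G(q_2)\setminus G(q_1)$ gives $\rho_N\ge2$ for large $N$.

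### B. Exit obstructions

**Proposition 2:** If $(p,u,y)$ is an exit obstruction, then $\rho_N=\infty$ for $2|u|\le N\le\infty$.

**Proof:** It suffices to treat finite $N$. In case (X1), take $z\in G(q)\setminus G(p)$. Otherwise $q\sqsubseteq p$ and (X2) holds, and we take $z\in G(q)\setminus G(q\cdot u)$. Fix $m$ and put $\eta=1/m$.

The MDP reads a word leading to $p$, and then runs $m$ rounds. Round $i$ begins with a random transition to a route reading $y$ or a route reading $u$. Both routes end in a state $h_i$. There the agent may *leave*, which reads $z$ and stops, or *stay*, which leads to the next round. Staying in round $m$ stops the path.

Before each round, insert enough copies of $y$ that its first state and $h_i$ lie in one block. This is possible because $N\ge2|u|$. Put $\theta_1=1$ and $\theta_{i+1}=\eta\theta_i^2/2$, and use the following probabilities in round $i$.

| Case | read $y$ | read $u$ | *stay* survives | *leave* survives |
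|---|---|---|---|---|
| (X1) | $1/2$ | $(\eta/2)^{m-i}/2$ | $\eta$ | $1$ |
| (X2) | $\eta\theta_i/2$ | $1/2$ | $1$ | $\theta_m/\theta_i$ |

Consider the successful path that first takes the $u$-route in round $i$ and then leaves. Its probability $\omega$ does not depend on $i$: it is $(\eta/2)^{m-1}/2$ in case (X1) and $\theta_m/2$ in case (X2). Hence $v^\star\ge m\omega$.

A block policy chooses its action at $h_i$ without knowing the outcome of round $i$. It therefore permits at most one of these $m$ paths, namely the one for the first round in which it leaves after a history of $y$-routes.

We bound the probability of all other successful paths. In case (X1), such a path takes its first $u$-route in some round, stays, and survives. This has probability at most $\eta\omega$ per round.

In case (X2), we have $p\cdot v\sqsubseteq p$ for all $v\in\{u,y\}^*$, so success requires leaving. Leaving immediately after a second or later $u$ fails, since

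$$p\cdot vuy^ju\sqsubseteq q\cdot y^ju=q\cdot u.$$

Leaving immediately after $y$ in round $i$ and surviving has probability at most $(\eta\theta_i/2)(\theta_m/\theta_i)=\eta\omega$.

In both cases $v_N\le\omega+m\eta\omega=2\omega$. Since $m$ is arbitrary, the result follows. $\Box$

For $\lozenge(B\wedge\lozenge C)$, single empty labels can align each round with the beginning of a block. This gives $\rho_3=\infty$, so the bound $N\le2$ in Proposition 1 is sharp.

### C. Entry obstructions

**Proposition 3:** If $\varphi$ has an entry obstruction and no exit obstruction, then $\rho_N\ge c_1N$ for some $c_1>0$ and all finite $N$.

**Proof:** Since $p$ is persistent, there are nonempty words $\alpha,x$ and a word $\beta$ such that every $\alpha x^k\beta$ leads to $p$. Replacing $(u,y)$ by $(uy^{|x|-1},y^{|x|})$ preserves the obstruction. We may thus assume that $|x|$ divides $|u|$. Take $z\in G(q)$ outside $G(p\cdot y)$ in case (E1), and outside $G(q\cdot u)$ in case (E2).

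Place states $h_1,\ldots,h_m$ at intervals of $|u|$ stages. At each of them, the agent chooses a route reading $u$ or a route reading $y$ to the next one. After the last such route, the MDP reads $z$ and stops. The initial transition selects an index $i$, and the path reaches $h_i$ by a separate route, having read $\alpha x^{i|u|/|x|}\beta$. All decisions lie in the first block for some $m=N/|u|-O(1)$.

Put $\eta=1/m$, and let $W_i$ be the probability of surviving the choices $uy^{m-i}$ from $h_i$.

- In case (E1), $y$ always survives, and $u$ survives at $h_i$ with probability $\eta^i$. Thus $W_i=\eta^i$.
- In case (E2), $u$ always survives, and $y$ survives at $h_i$ with probability $\eta W_i$. These numbers are defined backward from $W_m=1$.

Select index $i$ with probability $\omega/W_i$, where $\omega$ normalizes the distribution. Then $v^\star\ge m\omega$.

A block policy fixes choices $v_1,\ldots,v_m\in\{u,y\}$. We claim that, given index $i$, it succeeds with probability at most $\eta W_i$ unless $(v_i,\ldots,v_m)=(u,y,\ldots,y)$.

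In case (E1), choosing only $y$ fails. Any other deviation chooses $u$ at some $h_j$ with $j>i$. The path is not yet successful at the first such $h_j$, and it survives that choice with probability $\eta^j\le\eta W_i$.

In case (E2), the claim is immediate if $v_i=y$. Suppose that $v_i=u$. The state $q\cdot u$ is not accepting, and the triple $(q,u,y)$ is not an obstruction of type (X1). Hence $q\cdot u\sqsubseteq q$. A further choice of $u$ then fails, because $q\cdot vuy^j\sqsubseteq q\cdot u$ for all $v\in\{u,y\}^*$.

The exceptional sequence occurs for at most one $i$. Therefore $v_N\le2\omega$ and $\rho_N\ge m/2$. Small $N$ are covered by decreasing $c_1$. $\Box$

## VI. The Design of Hidden Incentives

In this section, we show that the four obstructions are the only causes of an unbounded price. By Lemma 1, it suffices to construct block policies.

### A. The structure of automata without obstructions

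Put $D=(n!)^2$. A *return* at $p$ is a nonempty word that ends in $\ell(p)$ and has length divisible by $D$. A word $y$ is *idempotent* if $r\cdot yy=r\cdot y$ for every $r\in Q$. Every $n!$-th power is idempotent. Taking a power of a shortest cycle therefore gives the following fact.

$(*)$ If $p$ is recurrent and $k$ is a positive multiple of $D$, some idempotent word $y$ of length $k$ satisfies $p\cdot y=p$.

**Lemma 3:** Suppose that there is no exit obstruction. Let $p$ be recurrent, let $x_1,\ldots,x_k$ be returns at $p$ with $k\ge1$, and let $q=p\cdot x_1\cdots x_k$ be live. Then $q\sqsubseteq p$, and $q\cdot x_i=q$ for every $i$. In particular, $q$ is recurrent.

**Proof:** By $(*)$ and the absence of (X1), a return from a recurrent state $r$ to a live state $r'$ satisfies $r'\sqsubseteq r$. This proves $q\sqsubseteq p$.

Let $u=x_1\cdots x_k$, and take $y$ from $(*)$ at $p$ with $|y|=|u|$. The triple $(p,yu,yy)$ satisfies the equations in (X2), so $q\sqsubseteq q\cdot yu$. Also $q\cdot yu\sqsubseteq p\cdot yu=q$. Thus $q\cdot yx_1\cdots x_k=q$.

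The states reached after each of these returns lie on a cycle, so they are recurrent. By the first paragraph they form a descending chain from $q$ to $q$. They are therefore all equal to $q$. $\Box$

**Lemma 4:** Suppose that there is no obstruction. Let $p$ be persistent, let $u$ be a return at $p$, and let $x$ be a return or the empty word. Suppose that $q=p\cdot ux$ is recurrent and $q\cdot x=q$. Then:

(a) $q\cdot u$ is equal to $q$ or is accepting;

(b) $q\sqsubseteq p\cdot y$ for every idempotent return $y$ with $q\cdot y=q$.

**Proof:** For (a), take $y$ from $(*)$ at $q$ with $|y|=|ux|$. The triple $(p,uxy,yy)$ satisfies the equation in (E2), so $q\sqsubseteq q\cdot uxy$. In particular, $q\cdot u$ is not dead. If it is live, apply Lemma 3 to $q$ and the returns $xy$ and $u$. This gives $q\cdot u\sqsubseteq q$ and $q\cdot uxy=q\cdot u$, so $q\cdot u=q$.

For (b), choose $k$ with $k|y|>|ux|$, and take $y'$ from $(*)$ at $q$ with $|y'|=k|y|-|ux|$. The triple $(p,uxy',y^k)$ satisfies the equation in (E1). Hence $q\sqsubseteq p\cdot y^k=p\cdot y$. $\Box$

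We now add to the automaton a counter of stages modulo $D$. Its states, which we call *clocked states*, inherit $\sqsubseteq$ and Definition 3 from $Q$. The *color* of a clocked state is its letter together with its counter. Similarly, an MDP state $s$ at stage $t$ has color $(\mathcal L(s),t\bmod D)$. A nonempty word preserves the color exactly when it is a return.

A *component* is a strongly connected component of the clocked automaton that consists of recurrent states. If there is no exit obstruction, Lemma 3 shows that the states of a component have distinct colors. Hence no memory is needed inside a component. The next lemma lets us arrange that its colors are never needed again afterward.

**Lemma 5:** Suppose that there is no exit obstruction. Let $p$ be a recurrent clocked state and $w\in G(p)$. There are a proper prefix $w'$ of $w$, a component $\mathcal C$, and a state $\hat p\in\mathcal C$ of the same color as $p$ such that:

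(a) $\hat p\sqsubseteq p$ and $\hat p\cdot w'=p\cdot w'\in\mathcal C$;

(b) no longer prefix of $w$ leads from $p$ to a live state whose color occurs in $\mathcal C$.

**Proof:** The empty prefix satisfies (a) with $\hat p=p$. Take the longest prefix $w'$ for which some $\hat p$ and $\mathcal C$ satisfy (a). It is proper because $p\cdot w$ is accepting.

Suppose that a longer prefix $v$ leads to a live state $r$ with the color of some $r_0\in\mathcal C$. Let $x$ lead from $r_0$ to $\hat p$. Then $xv$ is a return and $r_0\cdot xv=r$. Lemma 3 gives $r\sqsubseteq r_0$ and $r\cdot xv=r$.

The state $r\cdot x$ has the color of $p$, lies on a cycle with $r$, and satisfies $r\cdot x\sqsubseteq\hat p\sqsubseteq p$. It witnesses (a) for $v$, a contradiction. $\Box$

Let $p'$ be the state reached from $p\cdot w'$ by the next letter of $w$. It is not in $\mathcal C$, so $p$ is not reachable from $p'$.

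### B. A guarantee that is polynomial in the horizon

**Proposition 4:** If there is no exit obstruction, then $\rho_N\le c_2N^d$ for all finite $N$.

**Proof:** Assume that the initial label is not already good. Cut a successful path at its first good prefix, and divide it into phases. Let $p_1$ be the clocked state at stage zero.

- If $p_j$ is not recurrent, phase $j$ is a single stage, and we put $\hat p_j=p_j$.
- If $p_j$ is recurrent, apply Lemma 5 to the remaining word. This gives $\hat p_j$ and $\mathcal C_j$, and the phase lasts until $w'$ has been read.

In either case, let $p_{j+1}$ be the state at the next stage. The states $p_j$ are distinct, and the last one is accepting. The *itinerary* of the path lists the states $p_j$ and $\hat p_j$, together with the stage modulo $N$ of each single-stage phase of the first kind. There are at most $c_2N^d$ itineraries. Fix one that has probability at least $v^\star/(c_2N^d)$ under an optimal policy.

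We follow this itinerary with a monitor that holds a phase and a clocked state, initially $(1,\hat p_1)$. Suppose that it reads the letter $b$ in configuration $(j,r)$.

- If $r\cdot b=p_{j+1}$, it succeeds when $p_{j+1}$ is accepting, and otherwise moves to $(j+1,\hat p_{j+1})$.
- If phase $j$ has a component containing $r\cdot b$, it moves to $(j,r\cdot b)$.
- Otherwise it fails.

Until it succeeds, the monitor also fails if a phase of the first kind occurs at the wrong residue, or if the current color occurs in the component of an earlier phase.

The monitor succeeds on every path with the chosen itinerary. Its state is always $\sqsubseteq$ the true state, so it succeeds only on successful paths. Its state is determined by its phase and the current color. Thus its probability of success is maximized by a policy that depends only on the state $s$, the stage $t$, and the phase $j$.

Fix the history up to the beginning of a block. Suppose that two continuations reach the same pair $(s,t)$ within the block, with the monitor running in phases $j<j'$. If phase $j$ has a component, the second continuation has a forbidden color. Otherwise $t$ has the residue prescribed for phase $j$. The second continuation then passed through phase $j$ at an earlier stage of the same block with the same residue modulo $N$, which is impossible.

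The phase is therefore determined by information available to an $N$-block policy. $\Box$

### C. A guarantee that is independent of the horizon

An MDP is *layered* if each of its states has a fixed stage and transitions lead to the next stage. We call its states *nodes*. A Markov policy then chooses one action per node. Unrolling $\mathcal M$ up to a finite stage gives a layered MDP whose maximum success probability tends to $v^\star(\mathcal M)$. It is therefore enough to treat layered MDPs.

Let $h$ be a node with the color of the clocked state $p$. We write $\operatorname{val}^\sigma(h,p)$ for the probability, under $\sigma$, that the word read after $h$ belongs to $G(p)$. For nonnegative weights $\mu$ on such nodes, put

$$\operatorname{val}^\sigma(\mu,p)=\sum_h\mu(h)\operatorname{val}^\sigma(h,p).$$

Let $\operatorname{val}^\star$ denote the maximum over all policies. For Markov policies $\tau$ and $\pi$, let $\tau\pi$ use $\tau$ for its first action and $\pi$ afterward. This policy need not be Markov, because one starting node may be visited later by a path from another.

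**Lemma 6:** Suppose that there is no obstruction. There is $\kappa>0$, depending only on $\varphi$, with the following property. For every layered MDP, persistent clocked state $p$, weights $\mu$, and Markov policies $\tau,\pi$, some Markov policy $\sigma$ satisfies

$$\operatorname{val}^\sigma(\mu,p)\ge\kappa\operatorname{val}^{\tau\pi}(\mu,p).$$

The proof is in the Appendix. The idea is that, by Lemma 4(a), an agent that is already under way can safely repeat a newcomer's first move. By Lemma 4(b), a newcomer can safely omit that move at all but boundedly many points of a successful path. Those remaining conflicts are resolved at random.

**Proposition 5:** If there is no obstruction, then $\rho_\infty<\infty$.

**Proof:** We show that every persistent or accepting clocked state $p$ has a constant $c_p>0$ such that, for all layered MDPs and weights $\mu$,

$$\max_{\sigma\text{ Markov}}\operatorname{val}^\sigma(\mu,p)\ge c_p\operatorname{val}^\star(\mu,p).\tag{1}$$

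This is trivial for accepting states. By induction, assume it for the live and accepting states that are reachable from $p$ and cannot reach $p$. We may assume that $\operatorname{val}^\star(\mu,p)>0$.

*Suppose that $p$ is not recurrent.* Let $\tau$ give the first action of an optimal policy at each starting node. Some next letter $b$ accounts for at least a $1/|\Sigma|$ fraction of the optimal value. Apply (1) to $p\cdot b$ and the weights induced on the next nodes with label $b$. This gives a Markov policy $\pi$ for which $\tau\pi$ obtains a constant fraction of $\operatorname{val}^\star(\mu,p)$. Lemma 6 now gives (1).

*Suppose that $p$ is recurrent.* Classify the successful paths of an optimal policy by the states $\hat p$ and $p'$ supplied by Lemma 5. One class carries a constant fraction of the value. Fix it, and let $\mathcal C$ be the component of $\hat p$. Call a node *inner* if its color occurs in $\mathcal C$. Let $\mathcal M'$ be the MDP in which every path stops after arriving at an inner node. After leaving $\mathcal C$, the paths of the chosen class are successful from $p'$ in $\mathcal M'$.

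Each inner node determines a state $r\in\mathcal C$ through its color. Consider the control problem in which a transition to a node $h'$ with label $b$:

- continues if $r\cdot b\in\mathcal C$;
- ends with payoff $\operatorname{val}^\star_{\mathcal M'}(h',p')$ if $r\cdot b=p'$;
- ends with payoff zero otherwise.

This problem has an optimal Markov policy $\pi_1$, whose value from $\mu$ is at least the weight of the chosen class. Let $\mu'$ be the weights with which $\pi_1$ exits to $p'$. Apply (1) to $\mathcal M'$, $p'$ and $\mu'$ to obtain $\pi_2$.

Use $\pi_1$ at inner nodes and $\pi_2$ elsewhere. This Markov policy obtains at least $c_{p'}$ times the weight of the class when the automaton starts in $\hat p$. Since $\hat p\sqsubseteq p$, it obtains at least as much from $p$. This proves (1).

Finally, every live state reached at stage $n$ is persistent. Classify the successful paths from $s_0$ by their labels up to stage $n$, or up to their first good prefix if that occurs earlier. Some word $\alpha$ carries a constant fraction of the optimal probability. Along $\alpha$, the automaton state is determined by the stage. Hence a Markov policy for these stages maximizes the expected optimal continuation value over the paths that read $\alpha$. Follow it, and apply (1) from the last stage of $\alpha$ onward. $\Box$

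**Proof of Theorem 1:** The bounds follow from Lemma 2, Propositions 1–5, and $\rho_N\le\rho_\infty$. They also show that a formula that is not ambiguous has no obstruction, so the classes are disjoint.

Ambiguity and the relation $\sqsubseteq$ can be computed by graph search in $Q^2$. For each type of obstruction, enumerate the at most four states that it mentions, all with the same letter. It remains to find nonempty words $u,y$ of equal length satisfying at most six equations of the form $r\cdot u=r'$ or $r\cdot y=r'$. Reading one letter of each word at a time makes this a reachability problem in $Q^6$. $\Box$

## VII. Consequences for Motion Planning Specifications

Many motion planning tasks avoid the next operator or ignore unlabeled states. A formula without the next operator is invariant under repeating letters [13], so $q\cdot\ell(q)=q$ for all $q\in Q$. We say that $\varphi$ *ignores unlabeled states* if inserting or deleting the letter $\emptyset$ never changes whether a word is good.

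In the first case, stopping can be replaced by a move to an absorbing state with the current label. In the second, it can be replaced by a move to an unlabeled absorbing state. For both kinds of formulae, $\rho_N$ is therefore unchanged if we allow only proper MDPs, as in [1].

### A. Objectives with a bounded price

A *local set* with initial letter $w_0$ is specified by two sets $E,F\subseteq\Sigma^2$. It consists of the words $w_1w_2\cdots w_k$ in which some step $(w_i,w_{i+1})$, $i\ge0$, belongs to $F$ and all earlier steps belong to $E$.

**Corollary 1:** Let $\varphi$ be an scLTL formula without the next operator. Then $\varphi$ is not in class III. It is in class I or II exactly when, for each initial letter leading to a live state $q$, the set $G(q)$ is a finite union of local sets. Given a union of $k$ such sets, a stationary policy with success probability at least $v^\star/k$ can be computed by solving $k$ reachability problems.

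**Proof:** Suppose that there is no exit obstruction. Every live state is recurrent, and repeating the last letter makes any word ending in $\ell(p)$ a return. Lemmas 3 and 5 therefore hold with $D=1$, and every phase in Proposition 4 has a component. The phase of a running monitor is the first one whose component contains the current letter. Each monitor thus recognizes a local set, and these finitely many sets have union $G(q)$.

Conversely, one of $k$ covering local sets has probability at least $v^\star/k$ under an optimal policy. Maximizing its probability is a reachability problem with forbidden and winning transitions. Hence $\rho_\infty$ is finite, and $\varphi$ is in class I or II. $\Box$

**Theorem 2:** Let $\varphi$ be an scLTL formula that ignores unlabeled states and is neither valid nor unsatisfiable. Let $k(\varphi)$ be the least $k$ such that

$$\varphi\equiv(A_1\,\mathcal U\,B_1)\vee\cdots\vee(A_k\,\mathcal U\,B_k)$$

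for propositional formulae $A_i,B_i$, or $\infty$ if there is no such representation. Then $\rho_N(\varphi)=k(\varphi)$ for all sufficiently large $N$, including $N=\infty$.

**Proof:** We identify propositional formulae with sets of letters. In any representation, no $B_i$ contains $\emptyset$, since $\varphi$ would then be valid. Extending a good word by empty labels shows that some disjunct is fulfilled within that word. Each disjunct has an optimal stationary policy, so $\rho_\infty\le k(\varphi)$.

If there is an exit obstruction, the reverse inequality follows from Proposition 2. Suppose that there is none. Write $G(w)$ for the set of words $z$ such that $wz$ is good, and $G$ for the set of good words. Padding each letter with empty labels and applying Lemma 3 shows that, whenever $w$ leads to a live state,

$$G(w)\subseteq G,\qquad G(wa)=G(w)\ \text{ for every letter }a\text{ of }w.\tag{2}$$

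Call $A$ *admissible for $b$* if $A$ consists of $\emptyset$ and the letters of a word $w$ such that $wb$ is good and $w$ is not. For every $v\in A^*$, (2) gives $vb\in G(w)\subseteq G$. Thus $A\,\mathcal U\,b$ implies $\varphi$.

Let $A_1,\ldots,A_k$ be the distinct sets that are maximal admissible for some letter, in order of nonincreasing size. Let $B_i$ be the set of letters for which $A_i$ is maximal admissible. Then $\varphi\equiv\bigvee_iA_i\,\mathcal U\,B_i$, so $k\ge k(\varphi)$.

Choose a witness $w_ib_i$ for $A_i$ with $b_i\in B_i$, and put $z_i=w_ib_i$. By (2), $w_iz_i$ is good and $w_iw_j$ is not. If $w_iz_j$ were good for some $i<j$, then $A_i\cup A_j$ would be admissible for $b_j$. This contradicts the maximality of $A_j$, because $A_i\not\subseteq A_j$.

Pad the words $w_i$ on both sides with empty labels to a common length. Lemma 2 gives $\rho_N\ge k$ for large $N$. $\Box$

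### B. Sequencing and coverage objectives

The MDPs in Section V have small success probabilities. We now show that, for tasks such as $\lozenge(B\wedge\lozenge C)$ and $\lozenge B\wedge\lozenge C$, an unbounded loss also occurs when the task is almost certain to be achievable. Both tasks satisfy the following hypothesis with $u=\{B\}\emptyset$.

**Theorem 3:** Let $\varphi$ be an scLTL formula without the next operator. Suppose that there are a live state $p$ and a word $u$ ending in $\ell(p)$ such that $p\cdot u\not\sqsubseteq p$ and no state $p\cdot u^k$ is accepting. For every $\epsilon\in(0,1)$, there is a proper MDP such that

$$v^\star\ge1-\epsilon\qquad\text{and}\qquad v_N\le\epsilon$$

for all sufficiently large $N$, including $N=\infty$.

**Proof:** Take $z\in G(p\cdot u)\setminus G(p)$, and put

$$w=\left\lceil\frac8\epsilon\ln\frac2\epsilon\right\rceil,\quad K=\left\lceil\frac{4(w+1)^w}{\epsilon}\right\rceil,\quad\delta=\frac{\epsilon}{2K},\quad m=\left\lceil\frac1\delta\right\rceil.$$

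The gadget $H_0$ is a route reading $u$. On entering $H_{k+1}$, the agent jumps uniformly to one of $m$ states $g_1,\ldots,g_m$. At $g_m$ it must leave the gadget. At $g_i$ with $i<m$, it may leave or enter a separate copy of $H_k$, whose exit leads to $g_{i+1}$. Each attempt to enter a copy falls into an absorbing state with probability $\delta$. All gadget states outside the $u$-routes, and this absorbing state, have label $\ell(p)$.

The MDP reads a word leading to $p$, passes through $H_K$, reads $z$, and then repeats its last label forever. Apart from absorbing states, its graph is acyclic. Insert states labeled $\ell(p)$ on the edges where paths merge, so that every decision state is reached at only one stage. This does not affect success. For large $N$, a block policy then chooses one action at each decision state.

A policy with memory can enter one copy at each level, read $u$, and leave every level. It succeeds with probability $(1-1/m)^K(1-\delta)^K\ge1-\epsilon$.

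Now fix a block policy, and first generate its path without falls. Let $Z_k$ be the number of copies of $H_{K-k}$ that it enters, so $Z_0=1$. Success requires $Z_K\ge1$ and no fall in any of the $Z=Z_1+\cdots+Z_K$ entries. Paths with $Z>wK/4$ therefore contribute at most $e^{-\delta wK/4}\le\epsilon/2$.

Condition on the copies entered at depth $k<K$. The numbers of subcopies entered from them are independent, since each is determined by its own jump. Each such number $r$ satisfies $\Pr(r=j)\le\Pr(r=0)$ for all $j$. Indeed, if starting at $g_i$ gives $r=j$, then starting at $g_{i+j}$ gives $r=0$. Consequently,

$$\Pr(1\le Z_k\le w,\ Z_{k+1}\le w)\le(w+1)^w\Pr(Z_k\ge1,\ Z_{k+1}=0).$$

The events on the right are disjoint for different $k$. The expected number of indices for which the event on the left occurs is thus at most $(w+1)^w$.

If $Z_K\ge1$ and $Z\le wK/4$, at most $K/4$ of the $Z_k$ exceed $w$. The event on the left then occurs for at least $K/2$ indices. By Markov's inequality, this has probability at most $2(w+1)^w/K\le\epsilon/2$. Adding the two contributions proves the theorem. $\Box$

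## VIII. Conclusions and Future Directions

We classified scLTL objectives by the satisfaction probability that a principal may lose by hiding them, over finite MDPs that may stop. Exit obstructions make the price infinite at a fixed planning horizon. Entry obstructions alone make it grow polynomially with the horizon. Without obstructions, a single committed incentive sequence secures a constant fraction of the optimum in every environment.

Several questions remain. Our general constants are large, and we have not determined the exact price in class II or the exact exponent in class III. For formulae outside the two families of Section VII, our lower bounds use stopping, and the classification over proper MDPs may differ. It would also be useful to obtain guarantees that control the expected payment together with the satisfaction probability.

## Appendix: Proof of Lemma 6

Call the nodes with the color of $p$ *hubs*. Give each path of $\tau\pi$ its probability multiplied by the weight $\mu$ of its starting hub. Cut each successful path at the moment of acceptance. We may assume that $\operatorname{val}^{\tau\pi}(\mu,p)>0$.

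*Step 1: Reduction to one recurrent state.* Let $h_0,\ldots,h_k$ be the hubs at which a successful path takes an action. They are distinct because the MDP is layered. Mark each hub independently with probability $1/2$. Retain the path if $h_0$ is marked and $h_1,\ldots,h_{\min(k,n)}$ are not. Some marking retains at least a $2^{-n-1}$ fraction of the successful weight. Fix such a marking.

Call a retained path *short* if it acts at no marked hub after $h_0$. Split the word of any other retained path at the marked hubs where it acts, obtaining $ux_1\cdots x_jz$ with $j\ge0$. The words $u,x_1,\ldots,x_j$ are returns. Put $q=p\cdot ux_1\cdots x_j$, so that $q$ is live and $z\in G(q)$.

Two of the automaton states at $h_0,\ldots,h_n$ coincide, so one of them is recurrent. These hubs precede the end of $u$. Lemma 3 therefore shows that $p\cdot u$ is recurrent. Applying Lemma 3 again, and then Lemma 4(a), we find that $q$ is recurrent, that $q\cdot x_i=q$ for every $i$, and that

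$$q\sqsubseteq p\cdot u,\qquad q\cdot u\text{ is equal to }q\text{ or accepting}.\tag{3}$$

Put the short paths in one class, and classify the other retained paths by $q$. Some class has weight

$$W\ge\frac{\operatorname{val}^{\tau\pi}(\mu,p)}{2^{n+1}(n+1)}.$$

If it is the short class, use $\tau$ at marked hubs and $\pi$ elsewhere. This Markov policy obtains at least $W$. Otherwise, fix the state $q$ of that class.

*Step 2: An auxiliary control problem.* A *leg* starts at a marked hub, takes the action of either $\tau$ or $\pi$, and then follows $\pi$ until the next marked hub or the end of the path. Apply the following test to successive legs.

- The test is passed if the word of the leg belongs to $G(q)$.
- It continues if the leg ends at a marked hub and its word $x$ satisfies $q\cdot x=q$.
- Otherwise it is failed.

Backward induction gives a choice at each marked hub that maximizes the probability of passing from every marked hub. Let $\pi'$ be the resulting Markov policy, equal to $\pi$ at all other nodes. Let $V(h)$ be its probability of passing from $h$.

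For a marked hub $h$, consider the leg that starts with $\tau$. Let $Y(h)$ be the expectation of the following quantity: $V(h')$ if the leg ends at a marked hub $h'$ with a word $u$ satisfying (3), and zero otherwise. After its first leg, every path of the chosen class passes the test under $\pi$. This and the second part of (3) give

$$\sum_{h\text{ marked}}\mu(h)Y(h)\ge W,\qquad Y(h)\le V(h).\tag{4}$$

Call a marked hub *bad* if $\operatorname{val}^{\pi'}(h,p)<V(h)/2$. If the hubs that are not bad contribute at least $W/2$ to the sum in (4), then $\pi'$ obtains at least $W/4$. We may therefore assume that the bad hubs contribute at least $W/2$.

*Step 3: A passed test meets few bad hubs.* Consider a passed test with leg words $x_1,\ldots,x_k$. Call the index $i$ *lost* if $x_i\cdots x_k\notin G(p)$.

Assign to each pair $i<j$ of lost indices the map $Q\to Q$ induced by $x_i\cdots x_{j-1}$. By Ramsey's theorem, there is a number $K\ge1$, depending only on $n$, such that more than $K$ lost indices would include $i<j<l$ with the same map on all three pairs. The return $y=x_i\cdots x_{j-1}$ would then be idempotent and satisfy $q\cdot y=q$. By Lemma 4(b),

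$$x_j\cdots x_k\in G(q)\subseteq G(p\cdot y),$$

so $i$ would not be lost. Hence every passed test has at most $K$ lost indices.

Run the test under $\pi'$ from a marked hub $h$. Let $f(h')$ be the probability that it starts a leg at $h'$. If $h'$ is bad, the probability that the test starts a leg there, is passed, and has that leg's index lost is at least

$$f(h')\bigl(V(h')-\operatorname{val}^{\pi'}(h',p)\bigr)\ge\tfrac12f(h')V(h').$$

Summing over the bad hubs and using the bound on lost indices gives

$$\sum_{h'\text{ bad}}f(h')V(h')\le2KV(h).\tag{5}$$

*Step 4: Random switching.* Modify $\pi'$ by switching each bad hub to the action of $\tau$, independently with probability $1/(4K)$. Call the resulting Markov policy $\sigma$. By (5) and the union bound, from any marked hub $h'$ the test is passed without starting a leg at a switched hub with probability at least $V(h')/2$. This probability is over both the path and the switches.

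A bad hub $h$ is switched with probability $1/(4K)$, independently of all hubs at later stages. Suppose that its first leg then satisfies (3) and the test from the end of that leg is passed. The resulting word belongs to $G(p)$, because $q\sqsubseteq p\cdot u$. Therefore

$$\mathbb E\bigl[\operatorname{val}^\sigma(\mu,p)\bigr]\ge\frac1{8K}\sum_{h\text{ bad}}\mu(h)Y(h)\ge\frac W{16K}.$$

Some choice of switches attains this bound. In all cases, the lemma holds with $\kappa=1/\bigl(2^{n+5}(n+1)K\bigr)$. $\Box$
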